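# Error bounds without diagonal dominance for a class of degenerate Hamilton-Jacobi-Bellman equations in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the classical narrow finite difference schemes for stationary Hamilton-Jacobi-Bellman equations still converge when they are not monotone. We work in $\mathbb R^2$ with Lipschitz data. We assume that no control switches off the diffusion matrix $a$, that the controls together diffuse in every direction, and that the drift is $O(\sqrt{\det a})$. All the matrices $a$ may have rank one. For small $h$, the nine-point central scheme has bounded solutions, and all of them are within $Ch^{1/16}$ of the viscosity solution. The bound is $Ch^{1/4}$ if $a$ is independent of $x$ and the discount exceeds the Lipschitz constant of the drift. The same results hold for Kushner's scheme, without diagonal dominance, if the correlations have one sign or are not too large. For $x$-independent $a$ and a convex set of controls, we obtain the rate $1/48$ for Kushner's scheme with arbitrary correlations. Both schemes can fail in higher dimensions.

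**Keywords and phrases.** Hamilton-Jacobi-Bellman equation, viscosity solution, non-monotone scheme, diagonal dominance, convergence rate.

## 1. Introduction

The value function of a discounted stochastic control problem is the viscosity solution of

$$\sup_{\vartheta\in\Theta}\Big\{-\tfrac12\operatorname{tr}[a^\vartheta(x)D^2u]-b^\vartheta(x)\cdot Du+c^\vartheta(x)u-f^\vartheta(x)\Big\}=0\quad\text{in }\mathbb R^N. \tag{1}$$

When the matrices $a^\vartheta$ degenerate, the numerical analysis of (1) rests on monotonicity. This is true of the convergence theorem of Barles and Souganidis [3], and of the error bounds of Krylov [14, 15] and of Barles and Jakobsen [1, 2]. Kushner's scheme [16] is monotone under the condition

$$a^\vartheta_{ii}\ge\sum_{j\ne i}|a^\vartheta_{ij}|. \tag{2}$$

Under (2), its rate was shown to be at least $1/3$ for $x$-independent $a^\vartheta$ in [1], and at least $1/5$ for variable coefficients in [2]. The rate $1/2$ is proved in [15] under a further structure condition.

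In [1, Sect. 4], condition (2) is singled out as a hypothesis which the authors cannot remove. Later work has avoided it by changing the scheme. No fixed stencil is monotone and consistent for all matrices (Motzkin and Wasow [18], see also [20]), so one uses wide stencils [6, 8]. We ask instead *whether the unchanged scheme needs (2) in order to converge*.

The closest results that we know concern uniformly elliptic problems. For linear difference equations in the plane, $H^2$ estimates go back to Nitsche and Nitsche [19]. Smears and Süli [21] proved convergence of non-monotone finite element methods for Bellman equations under the Cordes condition. Gallistl and Tran [11] reach the planar Monge-Ampère equation by first replacing it with a uniformly elliptic one. Feng and Lewis [9] treat uniformly elliptic equations by adding a higher-order stabilization to a narrow scheme. We also mention the $H^1$ stability of a non-monotone time discretization in one space dimension [5], and the abstract convergence criterion in [4]. We know of no error bound for the unmodified narrow schemes when the Bellman equation is degenerate and (2) fails.

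We prove such bounds for $N=2$, under assumptions (A1)–(A4) below. These cover all uniformly elliptic equations with Lipschitz data and positive discount. They also cover the drift-free equations in which each control diffuses in some direction and each direction is diffused by some control, uniformly in $x$. A simple example is

$$u=\tfrac12\lambda_{\min}(D^2u)+f(x)\quad\text{in }\mathbb R^2,$$

where $a^\vartheta=\vartheta\otimes\vartheta$ with $|\vartheta|=1$, and $f$ is bounded and Lipschitz. If $D^2u$ is replaced by the usual nine-point Hessian, every bounded solution of the resulting scheme is within $Ch^{1/4}$ of $u$ for small $h$.

The proof needs a substitute for the discrete maximum principle. Up to lower-order terms, the difference $w$ of two solutions satisfies $\det D^2w\le0$. In the plane, $\det D^2w$ is a quadratic expression in divergence form, a fact used by Bernstein and, for saddle surfaces, by Heinz [12]. This structure survives discretization. It gives no $H^2$ bound in the degenerate case. However, a weight with a ridge along a grid line yields an $H^1$ bound *on that line*, and hence a maximum norm bound. The convexity of (1) supplies the $L^1$ bound on second differences needed to close the estimate. To compare the scheme with the equation, we double the variables in an averaged form, as Kuznetsov [17] did for conservation laws. We also use Krylov's shaking of the coefficients [14], and two devices found in [1]: division inside the supremum, and Lions' artificial increase of the discount.

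We claim neither that the exponents are optimal nor that discrete solutions are unique. Optimal stopping and first-order controls are excluded by our assumptions.

Section 2 contains the main result and its proof. Sections 3 and 4 treat the central scheme and Kushner's scheme, each with a counterexample in higher dimension. Three technical lemmas are proved in the appendix.

## 2. The main result

We write $|w|_0$ for the supremum norm, $[w]_\delta$ for the $\delta$-Hölder seminorm, and $|w|_\delta=|w|_0+[w]_\delta$. The same notation is used on the grid $G=h\mathbb Z^2$, $0<h\le1$. Matrices carry the Euclidean norm, and $t^\pm=\max(\pm t,0)$. The set $\Theta$ is a compact metric space, and all coefficients are continuous in $(x,\vartheta)$. We assume that there are $M,\lambda>0$ and $\kappa\in(0,1]$ such that, for all $x$ and $\vartheta$:

**(A1)** $a^\vartheta=\sigma^\vartheta\sigma^{\vartheta T}$ and $|\sigma^\vartheta|_1,|b^\vartheta|_1,|c^\vartheta|_1,|f^\vartheta|_1\le M$.

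**(A2)** $c^\vartheta(x)\ge\lambda$.

**(A3)** $\operatorname{tr}a^\vartheta(x)\ge\kappa$, and $\sup_{\vartheta'}\xi^Ta^{\vartheta'}(x)\xi\ge\kappa|\xi|^2$ for all $\xi\in\mathbb R^2$.

**(A4)** $|b^\vartheta(x)|^2\le M\det a^\vartheta(x)$.

Under (A1) and (A2), equation (1) satisfies the comparison principle. It has a unique bounded continuous viscosity solution $u$, which is the value function of the control problem [1, Th. 2.1], [10].

The difference operators are

$$\delta_i^\pm w(x)=\pm\frac{w(x\pm he_i)-w(x)}h,\qquad \Delta_i=\delta_i^+\delta_i^-,\qquad \Delta^\pm=\tfrac12(\delta_1^+\delta_2^\pm+\delta_1^-\delta_2^\mp),$$

and $\nabla_hw$ is the vector of the four quotients $\delta_i^\pm w$. Fix $\omega\in[0,\pi/2]$ and functions $p^\vartheta,q^\vartheta$, and let

$$L_h^\vartheta=\tfrac12a_{11}^\vartheta\Delta_1+\tfrac12a^\vartheta_{22}\Delta_2+p^\vartheta\cos\omega\,\Delta^++q^\vartheta\sin\omega\,\Delta^-.$$

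The scheme is

$$\inf_{\vartheta}S^\vartheta=0\ \text{ on }G,\qquad S^\vartheta:=L_h^\vartheta u_h+\sum_i\big(b_i^{\vartheta+}\delta_i^+u_h-b_i^{\vartheta-}\delta_i^-u_h\big)-c^\vartheta u_h+f^\vartheta. \tag{3}$$

We assume:

**(C1)** (Consistency) $p^\vartheta\cos\omega+q^\vartheta\sin\omega=a_{12}^\vartheta$ and $|p^\vartheta|_1,|q^\vartheta|_1\le M$.

**(C2)** (Cone condition) $a^\vartheta_{11}a^\vartheta_{22}-(p^\vartheta)^2-(q^\vartheta)^2\ge\kappa\det a^\vartheta$.

**Theorem 2.1.** *Let $N=2$ and assume (A1)–(A4), (C1) and (C2). There are $h_0,C>0$, depending only on the constants in the assumptions, such that for $h\le h_0$ the scheme (3) has a bounded solution. Every bounded solution satisfies $|u_h|_{1/2}\le C$ and*

$$\text{(i)}\qquad |u-u_h|_0\le Ch^{1/16}.$$

*If moreover $a^\vartheta,p^\vartheta,q^\vartheta$ are independent of $x$ and $\lambda>\sup_\vartheta[b^\vartheta]_1$, then, with $C$ depending also on the gap in this inequality,*

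$$\text{(ii)}\qquad |u-u_h|_0\le Ch^{1/4}.$$

Below, $C$ and the constants in $O(\cdot)$ depend only on these data.

Condition (C2) has a geometric meaning. On $\mathbb R^4$ consider the Lorentzian form $Q(Z)=Z_1Z_2-Z_3^2-Z_4^2$, its polar form $\langle\cdot,\cdot\rangle$, and the convex cone $\Gamma=\{Q\ge0,\ Z_1+Z_2\ge0\}$. For a grid function $w$ and a symmetric matrix $X$, set

$$Hw=(\Delta_1w,\Delta_2w,\cos\omega\,\Delta^+w,\sin\omega\,\Delta^-w),\qquad \iota X=(X_{11},X_{22},\cos\omega\,X_{12},\sin\omega\,X_{12}).$$

By (C2), the vector $k^\vartheta=(a_{22}^\vartheta,a_{11}^\vartheta,-p^\vartheta,-q^\vartheta)$ lies in $\Gamma$. Moreover

$$L_h^\vartheta w=\langle k^\vartheta,Hw\rangle,\quad \tfrac12\operatorname{tr}[a^\vartheta X]=\langle k^\vartheta,\iota X\rangle,\quad Q(\iota X)=\det X,\quad |b^\vartheta|\le C_1\sqrt{Q(k^\vartheta)}, \tag{4}$$

where $C_1=\sqrt{M/\kappa}$. The following inequality replaces monotonicity.

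**Lemma 2.2.** *Let $k^0,k^1,k^2\in\Gamma$ satisfy $\langle k^i,k^0\rangle=1$ for $i=0,1,2$. Let $Z\in\mathbb R^4$, $d\in\mathbb R$ and $r,s,g\ge0$ satisfy*

$$\langle k^1,Z\rangle\le d+r+\sqrt{Q(k^1)}\,g,\qquad \langle k^2,Z\rangle\ge d-r-s-\sqrt{Q(k^2)}\,g.$$

*Then, with $t=\langle k^0,Z\rangle$,*

$$Q(Z)+\tfrac16d^2-2dt\le2r|t|+2st^-+(r+s)^2+4g^2.$$

*Proof.* Take $k=k^1$ if $\langle k^1,Z\rangle\ge d$. Otherwise take $k=k^2$ if $\langle k^2,Z\rangle\le d$. In the remaining case, take $k$ on the segment $[k^1,k^2]$ with $\langle k,Z\rangle=d$. In all cases,

$$y:=\langle k,Z\rangle=d+\beta+\beta',\qquad -r-s\le\beta\le r,\qquad|\beta'|\le\sqrt{Q(k)}\,g.$$

Write $k=k^0+n$ and $Z=tk^0+z$ with $n,z$ orthogonal to $k^0$ for $\langle\cdot,\cdot\rangle$. On this orthogonal complement, $-Q$ is the square of a Euclidean norm $|\cdot|_*$. Hence $Q(k)=1-|n|_*^2\in[0,1]$ and $(y-t)^2\le|n|_*^2|z|_*^2$. The last inequality reads

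$$Q(Z)+y^2+Q(k)|z|_*^2\le2ty.$$

Since $|t|\le|y|+|z|_*$, we have $2t\beta'\le\frac12y^2+Q(k)|z|_*^2+3g^2$. We conclude using $t\beta\le r|t|+st^-$ and $d^2\le3(y^2+(r+s)^2+g^2)$. □

### Proof of the bounds in Theorem 2.1

**1.** We first normalize the controls. The next lemma, like Lemmas 2.4 and 2.5, is proved in the appendix.

**Lemma 2.3.** *There is a field $k^0$ with $|k^0|_1\le C$ and $Q(k^0)=1$ such that each $k^0(x)$ is a finite nonnegative combination of the vectors $k^\vartheta(x)$. It can be taken constant if the $k^\vartheta$ are constant.*

By (A3), the Lipschitz functions $\tau^\vartheta=\langle k^\vartheta,k^0\rangle$ lie between $1/C$ and $C$. We divide $a^\vartheta,p^\vartheta,q^\vartheta,b^\vartheta,c^\vartheta,f^\vartheta$ by $\tau^\vartheta$. This changes neither the solutions of (1) nor those of (3), and the assumptions persist with new constants. So we may assume

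$$\langle k^\vartheta,k^0\rangle=1.$$

Then $k^0(x)$ is a convex combination of the $k^\vartheta(x)$. Let $a^0(x)$ be the same combination of the $a^\vartheta(x)$, and let $L_h^0w=\langle k^0,Hw\rangle$. By (C1), $a^0$ is a linear function of $k^0$ and $\det a^0\ge Q(k^0)=1$. Thus $a^0$ is Lipschitz and uniformly positive definite.

In case (ii) the $\tau^\vartheta$ are constants. We then take $\sigma^\vartheta$ constant, and for some $\lambda'>0$ we have

$$c^\vartheta\ge[b^\vartheta]_1+\lambda'. \tag{5}$$

**2.** For $\bar x\in G$ let $\eta(x)=\exp(-|x_1-\bar x_1|-|x_2-\bar x_2|)$, and set

$$\Sigma[w]=h^2\sum_G\eta w,\qquad \|w\|^2=\Sigma[|w|^2],\qquad T(w)=h\sum_{x_1=\bar x_1}\eta|\delta_2^+w|^2+h\sum_{x_2=\bar x_2}\eta|\delta_1^+w|^2.$$

All estimates will be uniform in $\bar x$. The Cauchy-Schwarz inequality along grid lines gives

$$|w|_{1/2}^2\le C\sup_{\bar x}\big(T(w)+\|w\|^2\big). \tag{6}$$

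For a grid cell $K$, let $m_w(K)$ be the value of $\delta_1^+\delta_2^+w$ at its lower left corner. Then $\Delta^+w(x)$ is the mean of $m_w$ over the cells NE and SW of $x$, and $\Delta^-w(x)$ is its mean over the cells NW and SE. We put

$$Q_0w(x)=\Delta_1w\,\Delta_2w-\tfrac14\sum_{K\ni x}m_w(K)^2.$$

For a function $\psi$ on cells, let $\Box\psi(x)=\psi(\mathrm{NE})+\psi(\mathrm{SW})-\psi(\mathrm{NW})-\psi(\mathrm{SE})$. For summable $\zeta$ and bounded $\psi$,

$$\sum_G\zeta\,\Box\psi=h^2\sum_Km_\zeta(K)\psi(K). \tag{7}$$

**Lemma 2.4.** *For every bounded grid function $w$:*

*(a) both $\Sigma[Q(Hw)]$ and $\Sigma[Q_0w]$ are at least $C^{-1}T(w)-C\|\nabla_hw\|^2$;*

*(b) $-\Sigma[wL_h^0w]\ge C^{-1}\|\nabla_hw\|^2-C\|w\|^2$ and $|\Sigma[L_h^0w]|\le C\|\nabla_hw\|$.*

**3.** Let $u_h$ be a bounded solution and $A=1+|u_h|_0$. A convex combination of the inequalities $S^\vartheta\ge0$ gives

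$$L_h^0u_h\ge-C(A+|\nabla_hu_h|). \tag{8}$$

By Lemma 2.4(b), it follows that $\Sigma[|L_h^0u_h|]\le C(A+\|\nabla_hu_h\|)$ and $\|\nabla_hu_h\|^2\le CA\,\Sigma[|L_h^0u_h|]+CA^2$. Hence

$$\Sigma[|L_h^0u_h|]+\|\nabla_hu_h\|\le CA. \tag{9}$$

Apply Lemma 2.2 to $Z=Hu_h$, with $k^1=k^2$ given by an optimal control, $d=s=0$, $r=CA$ and $g=C_1|\nabla_hu_h|$. Together with (9), this gives $\Sigma[Q(Hu_h)]\le CA^2$. By Lemma 2.4(a) and (6),

$$[u_h]_{1/2}\le CA. \tag{10}$$

**4.** Let $\varepsilon\ge\sqrt h$ be small. Let $\Lambda$ be the least number $\ge A$ such that

$$|u_h(x)-u_h(y)|\le\Lambda(|x-y|+\varepsilon)\quad\text{for }x,y\in G,$$

and put $r=\Lambda\varepsilon$. By (10),

$$r\le CA\sqrt\varepsilon. \tag{11}$$

The function $v(x)=\inf_{y\in G}\{u_h(y)+\Lambda|x-y|\}$ satisfies $[v]_1\le\Lambda$ and $|v|_0\le CA$, and $|v-u_h|\le r$ on $G$.

Let $\rho_\varepsilon\ge0$ be a standard mollifier supported in $\bar B(0,\varepsilon)$. A subscript $\varepsilon$ on a coefficient denotes convolution with it. Let $\ell=2\sup_\vartheta[\sigma^\vartheta]_1$, which is zero in case (ii). For a large constant $\mu\ge\sup_\vartheta|c^\vartheta|_0$, fixed in Step 5, let $U$ be the bounded viscosity solution of

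$$\mu U=\inf_{\vartheta,\ |E|\le\ell\varepsilon}\Big\{\tfrac12\operatorname{tr}[(\sigma^\vartheta_\varepsilon+E)(\sigma^\vartheta_\varepsilon+E)^TD^2U]+b^\vartheta_\varepsilon\cdot DU+\tilde f^\vartheta_\varepsilon\Big\}, \tag{12}$$

where $\tilde f^\vartheta=f^\vartheta+(\mu-c^\vartheta)v$. Define

$$R^\vartheta(x,y)=\tfrac12\operatorname{tr}[a^\vartheta(x)D^2U(y)]+b^\vartheta(x)\cdot DU(y)-\mu U(x)+\tilde f^\vartheta(x).$$

**Lemma 2.5.** *If $\mu$ is large and $\varepsilon$ is small, in terms of the data only, then the following hold, with $C$ depending also on $\mu$.*

*(a) $|U|_0\le CA$, $[U]_1\le C\Lambda$ and $[DU]_1\le C\Lambda/\varepsilon$. In case (ii), $[U]_1\le(1-\lambda'/\mu)\Lambda+CA$.*

*(b) $\int\eta|DU|^2\le CA^2$, and $\int\eta|DU(\cdot+z)-DU|^2\le CA\Lambda|z|$ for $|z|\le6$.*

*(c) There is a function $s\ge0$ with $\int\eta s^2\le C\ell^2\varepsilon^2A^2$ such that, for a.e. $y$ and all $x$ with $|x-y|\le\varepsilon$,*

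$$-Cr\le\inf_\vartheta R^\vartheta(x,y)\le Cr+s(y).$$

**5.** We now double the variables. Let $\phi=U*\rho_\varepsilon$, and let $e=u_h-\phi$ on $G$. Since $|D^j\phi|_0\le C\Lambda\varepsilon^{1-j}$ for $j\ge1$ and $h\le\varepsilon^2$, Taylor's formula gives

$$|\phi-U|+|\delta_i^\pm\phi-\partial_i\phi|+|H\phi-\iota D^2\phi|\le Cr.$$

For $x\in G$ and a.e. $y\in B(x,\varepsilon)$, put

$$Z=He(x)+\iota\big(D^2\phi(x)-D^2U(y)\big),\qquad g=C_1\big(|\nabla_he(x)|+|D\phi(x)-DU(y)|\big).$$

Then $Z=Hu_h(x)-\iota D^2U(y)+O(r)$, and (4) yields

$$\big|S^\vartheta(x)-R^\vartheta(x,y)-\langle k^\vartheta(x),Z\rangle+\mu e(x)\big|\le Cr+\sqrt{Q(k^\vartheta(x))}\,g. \tag{13}$$

For a control minimizing $S^\vartheta$ we have $S^\vartheta-R^\vartheta\le Cr$. For a control minimizing $R^\vartheta$ we have $S^\vartheta-R^\vartheta\ge-Cr-s$. So Lemma 2.2 applies with $d=\mu e(x)$, with $t=\langle k^0(x),Z\rangle$, and with $Cr$ in place of $r$.

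Let a bar denote integration against $\rho_\varepsilon(x-y)\,dy$. Since $\overline Z=He$, we have

$$\overline t=L_h^0e,\qquad\overline{Q(Z)}=Q(He)+J,\qquad J:=\rho_\varepsilon*\det D^2U-\det D^2\phi.$$

Averaging the conclusion of Lemma 2.2 and applying $\Sigma$, we obtain

$$\begin{aligned}&\Sigma[Q(He)]+\tfrac16\mu^2\|e\|^2-2\mu\Sigma[eL_h^0e]-8C_1^2\|\nabla_he\|^2\\ &\qquad\le-\Sigma[J]+C\,\Sigma\Big[r\overline{|t|}+\overline{st^-}+r^2+\overline{s^2}+\overline{|D\phi(x)-DU|^2}\Big].\end{aligned} \tag{14}$$

The constants in Lemma 2.4 do not depend on $\mu$. We can therefore fix $\mu$, in terms of the data only, so that the left-hand side of (14) is at least $C^{-1}T(e)+\|e\|^2$.

**6.** We estimate the right-hand side of (14). Since $h\le\varepsilon\le1$, we have $\Sigma[\overline\psi]\le C\int\eta\psi$ for every function $\psi(y)\ge0$. In particular, $\Sigma[r^2+\overline{s^2}]\le CAr$.

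*The terms containing $t$.* We have

$$t=L_h^0u_h(x)-\tfrac12\operatorname{tr}[a^0(x)D^2U(y)]+O(r).$$

The lower bound in Lemma 2.5(c) gives $t\le L_h^0u_h+C(A+|DU(y)|)$. Hence $\Sigma[\overline{t^+}]\le CA$, by (9) and Lemma 2.5(b). The same two estimates give $\|\nabla_he\|\le CA$. Since $\overline{t^-}=\overline{t^+}-L_h^0e$, Lemma 2.4(b) shows that $\Sigma[\overline{|t|}]\le CA$.

By (8) and Lemma 2.5(a), $t^-\le C(\Lambda/\varepsilon+|\nabla_hu_h|)$. Thus $(t^-)^2\le C(\Lambda/\varepsilon)t^-+C|\nabla_hu_h|^2$, and $\Sigma[\overline{(t^-)^2}]\le CA\Lambda/\varepsilon$. By the Cauchy-Schwarz inequality,

$$\Sigma[\overline{st^-}]\le C\ell A^{3/2}r^{1/2}.$$

*The remaining terms.* Introduce the nonnegative matrix

$$V(x)=\rho_\varepsilon*(DU\otimes DU)-D\phi\otimes D\phi=\tfrac12\iint\rho_\varepsilon(x-y)\rho_\varepsilon(x-y')\big(DU(y)-DU(y')\big)^{\otimes2}dy\,dy',$$

whose trace is $\overline{|D\phi(x)-DU|^2}$. Let

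$$\tilde V(x)=\varepsilon^{-4}\iint_{B(x,3\varepsilon)^2}|DU(y)-DU(y')|^2\,dy\,dy'.$$

Then $|D^jV|\le C\varepsilon^{-j}\tilde V(x)$ on $B(x,2h)$ for $0\le j\le4$, and $\Sigma[\tilde V]\le CAr$ by Lemma 2.5(b). The distributional identity

$$\det D^2U=\partial_{12}(U_1U_2)-\tfrac12\partial_{11}(U_2^2)-\tfrac12\partial_{22}(U_1^2),\qquad U_i=\partial_iU, \tag{15}$$

and the same identity for $\phi$ give $J=\partial_{12}V_{12}-\frac12\partial_{11}V_{22}-\frac12\partial_{22}V_{11}$.

Replace these three derivatives by $\Delta^+,\Delta_1,\Delta_2$. The error is at most $Ch^2\varepsilon^{-4}\tilde V\le C\tilde V$. Now sum by parts, using $|\Delta^+\eta|\le C\eta$, $\Delta_i\eta\le2\eta$ and $V_{ii}\ge0$. We find $-\Sigma[J]\le C\Sigma[\tilde V]\le CAr$.

By (6) and (14), we have proved

$$|e|_{1/2}\le C\mathcal E,\qquad\mathcal E^2:=Ar+\ell A^{3/2}r^{1/2}. \tag{16}$$

**7.** We return to $u$. Since $r\le C\mathcal E$, (16) and the Lipschitz bounds give $|U-v|\le C\mathcal E$ in $\mathbb R^2$. Hence, in the viscosity sense,

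$$\Big|\sup_{\vartheta,E}\Big\{-\tfrac12\operatorname{tr}[(\sigma^\vartheta_\varepsilon+E)(\sigma^\vartheta_\varepsilon+E)^TD^2U]-b^\vartheta\cdot DU+c^\vartheta U-f^\vartheta\Big\}\Big|\le C\mathcal E.$$

The choice $E=\sigma^\vartheta-\sigma^\vartheta_\varepsilon$ is admissible, so comparison for (1) gives $U\le u+C\mathcal E$.

For the other inequality, maximize $u(x)-U(y)-\alpha|x-y|^2-\beta|x|^2$, where $\alpha=\Lambda/\varepsilon$ and $\beta>0$. At a maximum point, $|x-y|\le[U]_1/\alpha\le C\varepsilon$. We apply the maximum principle for semicontinuous functions [7, Th. 3.2] as in the proof of [1, Th. A.1]. For some admissible $(\vartheta,E)$, it gives

$$\lambda(u(x)-U(y))^+\le C\alpha\big(|\sigma^\vartheta(x)-\sigma_\varepsilon^\vartheta(y)-E|^2+|x-y|^2\big)+CA|x-y|+C\mathcal E+o(1)$$

as $\beta\to0$. The right-hand side is at most $C(r+\mathcal E)+o(1)$. Therefore $|u-U|_0\le C\mathcal E$, and

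$$|u-u_h|_0\le C\mathcal E. \tag{17}$$

**8.** Take $\varepsilon=\sqrt h$. By (11), $\mathcal E\le CAh^{1/16}$. Then (17) gives $A\le1+|u|_0+CAh^{1/16}$, so $A\le C$ for $h\le h_0$. This proves (i) and, by (10), the Hölder bound.

In case (ii), $\mathcal E^2=A\Lambda\varepsilon$. Writing $u_h=\phi+e$, we get

$$|u_h(x)-u_h(y)|\le[U]_1|x-y|+C\sqrt{A\Lambda\varepsilon|x-y|}\le\big([U]_1+C\sqrt{A\Lambda}\big)(|x-y|+\varepsilon).$$

The minimality of $\Lambda$ and Lemma 2.5(a) imply $\Lambda\le(1-\lambda'/\mu)\Lambda+CA+C\sqrt{A\Lambda}$. Hence $\Lambda\le CA$ and $\mathcal E\le Ch^{1/4}$. □

### Proof of existence in Theorem 2.1

Compose all the original coefficients with a $1$-Lipschitz map of $\mathbb R^2$ which is $4nh$-periodic in each variable and is the identity on $[-nh,nh]^2$. The assumptions are unchanged. For $t\in[0,1]$, replace $(a,p,q,b,c)$ by

$$(1-t)(a,p,q,b,c)+t(I,0,0,0,\lambda),$$

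and $\sigma$ by $(\sqrt{1-t}\,\sigma,\sqrt t\,I)$. Both $\det a$ and $a_{11}a_{22}-p^2-q^2$ are multiplied by $(1-t)^2$ and then increased by $t(1-t)\operatorname{tr}a+t^2$. So the assumptions hold uniformly in $t$ and $n$, and for $h\le h_0$ all periodic solutions satisfy $|u_h|_0\le C$.

At $t=1$, the scheme is an invertible affine map on the finite-dimensional space of periodic grid functions. By homotopy invariance of the Brouwer degree, there is a periodic solution at $t=0$. As $n\to\infty$, a subsequence converges pointwise to a bounded solution of (3). □

## 3. Application 1: Central differences

The central scheme approximates $\partial_{ii}$ by $\Delta_i$, and $\partial_{ij}$, $i\neq j$, by $\frac14(\delta_i^++\delta_i^-)(\delta_j^++\delta_j^-)$. We keep the upwind drift of (3). This scheme fails to be monotone as soon as some off-diagonal coefficient is nonzero. For $N=2$ it corresponds to $\omega=\pi/4$ and $p^\vartheta=q^\vartheta=a_{12}^\vartheta/\sqrt2$, so (C1) and (C2) hold automatically.

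**Theorem 3.1.** *Let $N=2$ and assume (A1)–(A4). For small $h$, the central scheme has bounded solutions, and all of them satisfy $|u-u_h|_0\le Ch^{1/16}$. If the $a^\vartheta$ are independent of $x$ and $\lambda>\sup_\vartheta[b^\vartheta]_1$, then $|u-u_h|_0\le Ch^{1/4}$.*

With constant coefficients, each linear central operator is von Neumann stable in every dimension. Nevertheless, some restriction on the dimension is necessary.

**Proposition 3.2.** *For some $N$, there is a uniformly elliptic equation (1) with finitely many controls and constant coefficients such that $u$ is a positive constant, while the central scheme has, for all small $h$, periodic solutions which tend uniformly to $0$.*

*Proof.* Let $\Theta=\mathbb Z_3^4$. Let $\mathcal K$ contain one element of each pair $\pm k\ne0$ in $\Theta$, and choose $\varphi_k\in\mathbb Z_3$, $k\in\mathcal K$, independently and uniformly. Put $\mathcal K_\vartheta=\{k\in\mathcal K:k\cdot\vartheta=\varphi_k\}$.

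For $y\ne\vartheta$, there are $27$ elements $k\in\mathcal K$ with $k\cdot y\neq k\cdot\vartheta$. Since $81\cdot80\cdot(2/3)^{27}<1$, we can fix the $\varphi_k$ so that, for every such pair, one of these $k$ lies in $\mathcal K_\vartheta$. Let

$$w_k(y)=\cos\big(\tfrac{2\pi}3(k\cdot y-\varphi_k)\big),\qquad w=\sum_{k\in\mathcal K}w_k.$$

Then $\sum_{k\in\mathcal K_\vartheta}w_k$ has a strict maximum at $y=\vartheta$.

Let $N=81n$. Take a homomorphism $\pi:\mathbb Z^N\to\Theta$ sending $n$ basis vectors to each element of $\Theta$, and use it to regard functions on $\Theta$ as periodic grid functions. Put $\xi_i(k)=\frac{2\pi}3k\cdot\pi(e_i)$ and $v(k)=(\sin\xi_i(k))_i\in\mathbb R^N$. The vectors $v(k)$ are orthogonal, with $|v(k)|^2=N/2$. For $t>0$ set

$$a^\vartheta=\frac8{N^2}\sum_{k\in\mathcal K_\vartheta}v(k)\otimes v(k)+tI.$$

Let $\mathcal L^\vartheta$ be the central approximation of $\frac12\operatorname{tr}[a^\vartheta D^2]$ with mesh size $1$. It multiplies $w_k$ by

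$$-\tfrac12v(k)^Ta^\vartheta v(k)-\tfrac12\sum_ia^\vartheta_{ii}(1-\cos\xi_i(k))^2=-\mathbf 1_{\mathcal K_\vartheta}(k)+O(1/N+Nt).$$

For $n$ large and then $t$ small, $\mathcal L^\vartheta w$ therefore has a strict negative minimum at $\vartheta$. Take $b^\vartheta=0$, $c^\vartheta=1$ and $f^\vartheta=-\mathcal L^\vartheta w(\vartheta)$. Then $u=\min_\vartheta f^\vartheta>0$.

We seek $u_h=\bar u+h^2W$, where $\bar u\in\mathbb R$, $\sum W=0$ and

$$\mathcal L^\vartheta W(\vartheta)-\bar u-h^2W(\vartheta)+f^\vartheta=0\quad\text{for all }\vartheta\in\Theta.$$

At $h=0$, this square linear system has the solution $(W,\bar u)=(w,0)$. Its determinant is a polynomial in $t$. The polynomial is nonzero, because the system is invertible when every $\mathcal L^\vartheta$ is replaced by the discrete Laplacian. Choose $t$ not to be a root. Then the system is solvable for small $h$, and $(W,\bar u)\to(w,0)$. The strict inequalities $\mathcal L^\vartheta w(y)+f^\vartheta>0$ for $y\ne\vartheta$ persist, so $u_h$ solves the scheme. □

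## 4. Application 2: Kushner's scheme

For $N=2$, the scheme of [1, Sect. 4] is (3) with

$$L_h^\vartheta=\tfrac12a^\vartheta_{11}\Delta_1+\tfrac12a^\vartheta_{22}\Delta_2+a_{12}^{\vartheta+}\Delta^+-a_{12}^{\vartheta-}\Delta^-. \tag{18}$$

Let $\varrho_\pm=\sup_{x,\vartheta}a_{12}^{\vartheta\pm}/\sqrt{a^\vartheta_{11}a^\vartheta_{22}}$, with $0/0=0$, measure the largest positive and negative correlations.

**Theorem 4.1.** *Let $N=2$ and assume (A1)–(A4). If $\varrho_+\varrho_-=0$ or $\varrho_+^2+\varrho_-^2<1$, then the conclusions of Theorem 3.1 hold for Kushner's scheme.*

*Proof.* If $\varrho_-=0$, take $\omega=0$, $p=a_{12}$ and $q=0$. The case $\varrho_+=0$ is symmetric. Otherwise choose $\omega$ with $\cos\omega>\varrho_+$ and $\sin\omega>\varrho_-$, and take $p=a_{12}^+/\cos\omega$ and $q=-a_{12}^-/\sin\omega$. Since $pq=0$, (C1) and (C2) hold. □

Unlike (2), these conditions put no restriction on $a_{11}/a_{22}$. When $a^\vartheta$ is independent of $x$, as in [1, Sect. 4], they can be replaced by the usual convexity assumption of control theory:

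**(A5)** For each $x$, the set $\{(a^\vartheta,b^\vartheta(x),c^\vartheta(x),f^\vartheta(x)+t):\vartheta\in\Theta,\ t\ge0\}$ is convex.

One can always obtain (A5) by adding the convex combinations of the controls before discretizing. This leaves (1) unchanged, but may change the scheme.

**Theorem 4.2.** *Let $N=2$, assume (A1)–(A5), and let the $a^\vartheta$ be independent of $x$. For small $h$, Kushner's scheme has bounded solutions, and all of them satisfy $|u-u_h|_0\le Ch^{1/48}$.*

*Proof.* By Theorem 4.1, we may assume that $a_{12}^\vartheta$ takes both signs. By (A5), some $a^\vartheta$ is then diagonal and positive definite. This is the only consequence of the sign change that we use, and constants may depend on the ellipticity of this matrix.

Let $a^0$ be its multiple with determinant $1$, and let $k^0=(a^0_{22},a^0_{11},0,0)$. We divide each control by $\frac12(a^\vartheta_{22}a^0_{11}+a^\vartheta_{11}a^0_{22})$, which preserves (A5). Now $L_h^0$ is one of the operators (18). Hence (8), (9) and Lemmas 2.4 and 2.5 hold, with $\ell=0$ and $s=0$. Only the two applications of Lemma 2.2 have to be changed.

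**1.** Let $m$ be a function on the four cells at $x$. Let $z_+$ be its mean over NE and SW, and $z_-$ its mean over NW and SE. For $z_1,z_2\in\mathbb R$ and $\gamma\in[0,\infty]$, put

$$Z^\gamma=\big(z_1,\,z_2,\,\min(z_+,\gamma),\,(z_--\gamma)^+\big).$$

The functions $\psi(z)=((z-\gamma)^+)^2$ and $z^2-\psi(z)$ are convex, and $\min(z,\gamma)^2\le z^2-\psi(z)$. By Jensen's inequality,

$$Q(Z^\gamma)\ge z_1z_2-\tfrac14\sum_{K\ni x}m(K)^2+\Box\Psi(m),\qquad\Psi(z)=\tfrac12\psi(z)-\tfrac14z^2. \tag{19}$$

Note that $|\Psi(z)|\le z^2$ and $|\Psi'(z)|\le|z|$.

Set $k^\vartheta=(a_{22}^\vartheta,a_{11}^\vartheta,-a_{12}^{\vartheta+},a_{12}^{\vartheta-})$. Then $Q(k^\vartheta)=\det a^\vartheta$ and $\langle k^\vartheta,k^0\rangle=1$. Moreover

$$\langle k^\vartheta,Z^\gamma\rangle\le\tfrac12(a^\vartheta_{11}z_1+a^\vartheta_{22}z_2)+a_{12}^{\vartheta+}z_+-a_{12}^{\vartheta-}z_-+\gamma a_{12}^{\vartheta-}, \tag{20}$$

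with the convention $\infty\cdot0=0$.

**2.** For the a priori estimate, take $z_i=\Delta_iu_h$, $m=m_{u_h}$ and $\gamma=0$. By (20) and (8), Lemma 2.2 applies to $Z^0$, with $k^1$ given by an optimal control, $k^2=k^0$, $d=s=0$, $r=CA$ and $g=C|\nabla_hu_h|$. By (7), $|\Sigma[\Box\Psi(m)]|\le C\|\nabla_hu_h\|^2$. Thus $\Sigma[Q_0u_h]\le CA^2$, and (10) follows.

We also have $\Sigma[Q_0u_h]\ge-CA^2$ and $\Delta_1u_h\,\Delta_2u_h\le(L_h^0u_h)^2$. Therefore (9) and (10) give

$$\|\delta_1^+\delta_2^+u_h\|^2\le CA\,|L_h^0u_h|_0+CA^2\le CA^2h^{-3/2}. \tag{21}$$

**3.** For the doubling of variables, keep the notation of Steps 4 and 5 of Section 2, and take

$$z_i=\Delta_ie(x)+\partial_{ii}\phi(x)-\partial_{ii}U(y),\qquad m=m_e+\partial_{12}\phi(x)-\partial_{12}U(y).$$

Let $\hat R^\vartheta=R^\vartheta(y,y)-\min_{\vartheta'}R^{\vartheta'}(y,y)\ge0$. Since $a^\vartheta$ is constant, $R^\vartheta(x,y)=\hat R^\vartheta+O(r)$. As in (13),

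$$S^\vartheta=\tfrac12(a^\vartheta_{11}z_1+a^\vartheta_{22}z_2)+a_{12}^{\vartheta+}z_+-a_{12}^{\vartheta-}z_-+\hat R^\vartheta-\mu e+\beta^\vartheta,\qquad|\beta^\vartheta|\le Cr+\sqrt{\det a^\vartheta}\,g. \tag{22}$$

Choose $\vartheta_2$, depending measurably on $y$ only, with $\hat R^{\vartheta_2}=0$. We assume $a_{12}^{\vartheta_2}\ge0$. The other case follows by reflecting the second coordinate, and leads to (19) with another function $\Psi$ satisfying the same bounds. Define

$$\gamma=\gamma(y)=\inf\{\hat R^\vartheta/|a_{12}^\vartheta|:\ a_{12}^\vartheta<0\},\qquad\inf\emptyset=\infty.$$

We check the hypotheses of Lemma 2.2 for $Z^\gamma$, with $d=\mu e$, $s=0$, and with $Cr$ and $2g$ in place of $r$ and $g$.

The first hypothesis follows from (20) and (22) for a control with $S^\vartheta=0$, because $\gamma a_{12}^{\vartheta-}\le\hat R^\vartheta$. If $z_+\le\gamma$ or $a_{12}^{\vartheta_2}=0$, the second follows from $S^{\vartheta_2}\ge0$, with $k^2=k^{\vartheta_2}$.

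In the remaining case, the third component of $Z^\gamma$ is $\gamma$. Choose $\vartheta'$ with $a_{12}^{\vartheta'}<0$ and $\hat R^{\vartheta'}\le(\gamma+r)|a_{12}^{\vartheta'}|$. Choose $j\in(0,1)$ such that

$$(1-j)a_{12}^{\vartheta_2}=j|a_{12}^{\vartheta'}|=:\nu.$$

The matrix $\hat a=(1-j)a^{\vartheta_2}+ja^{\vartheta'}$ is diagonal, and $\sqrt{\hat a_{11}\hat a_{22}}\ge2\nu$ by concavity of the geometric mean. By (A5), the inequality $S\ge0$ holds at $x$ for the corresponding combination of the coefficients. Since $R^\vartheta$ is affine in the coefficients, (22) holds for this combination with $j\hat R^{\vartheta'}$ in place of $\hat R^\vartheta$. Hence

$$\tfrac12(\hat a_{11}z_1+\hat a_{22}z_2)+\nu\gamma\ge\mu e-Cr-\sqrt{\det\hat a}\,g.$$

This is the second hypothesis for $k^2=(\hat a_{22},\hat a_{11},-\nu,0)$, since $Q(k^2)\ge\frac34\det\hat a$.

**4.** The quantity $t=\langle k^0,Z^\gamma\rangle$ is the same as in Section 2, and the $y$-average of $z_1z_2-\frac14\sum m^2$ is $Q_0e+J$. By (19), Steps 5 and 6 of Section 2 now apply, with the single additional error $|\Sigma[\overline{\Box\Psi(m)}]|$.

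Let $B=\|\delta_1^+\delta_2^+u_h\|+\Lambda/\varepsilon$. By (21) and (11), $B\le CAh^{-3/4}$. We have

$$m=m_{u_h}-\partial_{12}U(y)+O(h\Lambda\varepsilon^{-2}).$$

Dropping the last term changes the additional error by at most $Ch\Lambda\varepsilon^{-2}B$. The function $\Psi(m_{u_h}(K)-\partial_{12}U(y))$ depends only on $K$ and $y$. For fixed $y$ we may therefore use (7) with $\zeta=\eta\rho_\varepsilon(\cdot-y)$. Here $|m_\zeta|\le C\varepsilon^{-4}\eta$, and $m_\zeta$ vanishes outside $B(y,3\varepsilon)$. The additional error is thus at most

$$C\big(h\Lambda\varepsilon^{-2}B+h^2\varepsilon^{-2}B^2\big)\le CA^2\big(h^{1/4}\varepsilon^{-5/2}+h^{1/2}\varepsilon^{-2}\big).$$

With $\varepsilon=h^{1/12}$, we obtain $|e|_{1/2}\le C\mathcal E$ for $\mathcal E=Ah^{1/48}$. Then (17) and $A\le C$ follow as before. The existence proof also applies, since the homotopy preserves (A5) and a uniformly positive diagonal control. □

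**Remark 4.3.** Suppose that $\varrho_+\varrho_->0$ and $\varrho_+^2+\varrho_-^2\ge1$. If (A5) fails or $a^\vartheta$ depends on $x$, we do not know whether (2) can be dropped for Kushner's scheme. Theorem 3.1 has no such exception.

**Remark 4.4.** Theorems 4.1 and 4.2 are false for $N=3$, even for a linear uniformly elliptic equation. Take $a_{ii}=1$, $a_{ij}=3/4$ for $i\ne j$, $b=0$, $c=1$ and $f=0$, so that $u=0$. Kushner's operator multiplies $w=\cos(\xi(x_1+x_2+x_3)/h)$ by

$$h^{-2}\big(\tfrac32(1-\cos\xi)-\tfrac94(1-\cos2\xi)\big).$$

This factor is $0$ at $\xi=0$ and $3h^{-2}$ at $\xi=\pi$, so it equals $1$ for some $\xi$. Every multiple of the corresponding $w$ solves the scheme.

## A. Results needed in the proof of Theorem 2.1

*Proof of Lemma 2.3.* Fix a point and a control, with matrix $a$ and vector $k$. Let $\xi$ be a unit eigenvector for the smallest eigenvalue of $a$. By (A3), a second control, with matrix $a'$ and vector $k'$, satisfies $\xi^Ta'\xi\ge\kappa$. Since the largest eigenvalue of $a$ is at least $\kappa/2$, we have $\det(a+a')\ge\kappa^2/2$.

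If $Q(k+k')$ were zero, then $k$ and $k'$ would be proportional null vectors. By (C1) and (C2), $a$ and $a'$ would be proportional and singular, which is impossible. The pairs $(k,k')$ satisfying our bounds form a compact set, so $Q(k+k')\ge1/C$.

By Lipschitz continuity, a bound of this form persists for the same two controls on a ball of fixed radius. We patch these local fields with a partition of unity having uniform Lipschitz bounds. The lower bound is preserved because $\sqrt Q$ is concave on $\Gamma$. Finally we divide by $\sqrt Q$. In the constant case, no patching is needed. □

*Proof of Lemma 2.4.* (a) Index the corners of a cell $K$ by $j\in\{\pm1\}^2$, and let $\eta_j$ be the values of $\eta$ there. Let $\xi_i$ be the mean of the two difference quotients of $w$ on the edges of $K$ parallel to $e_i$, and let $m=m_w(K)$. Expanding $h^2\Delta_1w\Delta_2w=(\delta_1^+w-\delta_1^-w)(\delta_2^+w-\delta_2^-w)$ and grouping by cells gives

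$$\Sigma[\Delta_1w\,\Delta_2w]=\sum_K\sum_jj_1j_2\,\eta_j\big(\xi_1+\tfrac h2j_2m\big)\big(\xi_2+\tfrac h2j_1m\big).$$

The terms in $m^2$ add up to $\Sigma[\frac14\sum_{K\ni x}m_w(K)^2]$. Also, $2hm\xi_i$ is the difference of the squares of the two quotients defining $\xi_i$. Summation by parts therefore gives the identity

$$\Sigma[Q_0w]=h^2\sum_Km_\eta\,\xi_1\xi_2-\frac{h^2}4\sum_{x\in G}\ \sum_{i\ne l}|\delta_l^+w(x)|^2\big(\Delta_i\eta(x)+\Delta_i\eta(x+he_l)\big).$$

Now $|m_\eta|\le C\eta$ and $\Delta_i\eta\le2\eta$ everywhere, while $\Delta_i\eta=-2h^{-2}(1-e^{-h})\eta\le-\eta/h$ on the line $x_i=\bar x_i$. This proves the claim for $Q_0$.

By Jensen's inequality, $Q(Hw)\ge Q_0w-\frac14\cos2\omega\ \Box(m_w^2)$. By (7), $|\Sigma[\Box(m_w^2)]|\le C\|\nabla_hw\|^2$. The claim for $Q(Hw)$ follows.

(b) Write $L_h^0=\frac12a^0_{11}\Delta_1+\frac12a^0_{22}\Delta_2+\alpha\Delta^++\beta\Delta^-$. Since $Q(k^0)=1$ and $k^0$ is bounded, $|\alpha|+|\beta|\le\theta\sqrt{a^0_{11}a^0_{22}}$ for a constant $\theta<1$. Put $d_i^2=\frac12(|\delta_i^+w|^2+|\delta_i^-w|^2)$.

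The products of $\eta$ with the coefficients have difference quotients bounded by $C\eta$. One summation by parts gives the second estimate, and also

$$-\Sigma[wL_h^0w]\ge\Sigma\Big[\tfrac12a^0_{11}d_1^2+\tfrac12a^0_{22}d_2^2-\theta\sqrt{a^0_{11}a^0_{22}}\,d_1d_2\Big]-C\|w\|\,\|\nabla_hw\|.$$

The first estimate follows from Young's inequality. □

*Proof of Lemma 2.5.* (a) We use the classical argument for weakly nondegenerate problems [13]. We have

$$U(x)=\inf\mathbb E\int_0^\infty e^{-\mu t}\tilde f_\varepsilon^{\vartheta_t}(X_t^x)\,dt,$$

where $X^x$ is the controlled diffusion associated with (12). Its coefficients have first derivatives $O(1)$ and second derivatives $O(1/\varepsilon)$. For a fixed control process, Itô's formula and Gronwall's lemma give

$$\mathbb E|X_t^{x\pm z}-X_t^x|^4\le e^{C_0t}|z|^4,\qquad\mathbb E|X_t^{x+z}+X_t^{x-z}-2X_t^x|^2\le Ce^{C_0t}\varepsilon^{-2}|z|^4,$$

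with $C_0$ independent of $\varepsilon$ and $\mu$. The function $\tilde f^\vartheta_\varepsilon$ and its first two derivatives are bounded by $CA$, $C\Lambda$ and $C\Lambda/\varepsilon$. For $\mu>C_0$, we deduce the bounds on $|U|_0$ and $[U]_1$, and $D^2U\le(C\Lambda/\varepsilon)I$ in distributions.

If $|x-y|\le\varepsilon$, then

$$|\sigma^\vartheta(x)-\sigma_\varepsilon^\vartheta(y)|\le\ell\varepsilon. \tag{23}$$

So, for fixed $x$, the inequality $\operatorname{tr}[a^0(x)D^2U]\ge-C\Lambda$ holds in $B(x,\varepsilon)$ in the viscosity sense. It has constant coefficients, and hence holds in distributions too. Together with the upper bound, it gives $[DU]_1\le C\Lambda/\varepsilon$. In particular, (12) holds almost everywhere.

In case (ii), $|X_t^{x+z}-X_t^x|\le|z|\exp\int_0^t[b^{\vartheta_{t'}}]_1\,dt'$. By (5),

$$[\tilde f^\vartheta]_1\le(\mu-[b^\vartheta]_1)\big((1-\lambda'/\mu)\Lambda+CA\big).$$

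Integration in time gives the sharper Lipschitz bound.

(b) Let $L^0U=\frac12\operatorname{tr}[a^0D^2U]$. By (12) and (23), $L^0U\ge-C(A+|DU|)$ a.e. Integrating $\eta L^0U$ and $\eta UL^0U$ by parts, exactly as for (9), we obtain

$$\int\eta|L^0U|\le CA,\qquad\int\eta|DU|^2\le CA^2. \tag{24}$$

Hence $F=\operatorname{div}(a^0DU)$ satisfies $\int\eta|F|\le CA$. The function $W=U(\cdot+z)-U$ solves

$$\operatorname{div}(a^0DW)=F(\cdot+z)-F-\operatorname{div}\big((a^0(\cdot+z)-a^0)DU(\cdot+z)\big).$$

Testing with $\eta W$ and using (24) gives $\int\eta|DW|^2\le CA|W|_0+CA^2|z|\le CA\Lambda|z|$.

(c) Moving the lower-order coefficients and $U$ from $y$ to $x$ in (12), and removing their mollification, costs $O(r)$. The lower bound therefore follows from (23).

Let $(\vartheta,E)$ be a measurable choice of optimal control at $y$. Put $X=D^2U(y)$, $\varsigma=\sigma_\varepsilon^\vartheta(y)+E$ and $a'=\varsigma\varsigma^T$. Since $|\sigma^\vartheta(x)-\varsigma|\le2\ell\varepsilon$,

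$$\tfrac12\operatorname{tr}[(a^\vartheta(x)-a')X]\le2\ell\varepsilon|X\varsigma|+C\varepsilon^2|X|.$$

As $\varepsilon^2|X|\le Cr$, the upper bound holds with $s=2\ell\varepsilon|X\varsigma|$. It remains to prove that $\int\eta|X\varsigma|^2\le CA^2$.

The Cayley-Hamilton theorem for $a^0X$ gives

$$\operatorname{tr}[a'X]\operatorname{tr}[a^0X]=\operatorname{tr}[a'Xa^0X]+\det a^0\,\operatorname{tr}[a'(a^0)^{-1}]\det X.$$

The first term on the right is at least $|X\varsigma|^2/C$. By (A3), the factor in front of $\det X$ lies between $1/C$ and $C$ when $\varepsilon$ is small.

Let $\nu=\sqrt{\lambda_{\min}(a')}$. This is a $1$-Lipschitz function of $\varsigma$, so (A4) gives $|b_\varepsilon^\vartheta(y)|\le C(\nu+\varepsilon)$. Since $\varepsilon|DU|\le CA$, equation (12) yields $|\operatorname{tr}[a'X]|\le CA+C\nu|DU|$. Using $\nu|X|\le|X\varsigma|$ and Young's inequality, we arrive at

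$$\det X+C^{-1}|X\varsigma|^2\le CA|L^0U|+C|DU|^2.$$

Finally, $\partial_{ii}\eta\le\eta$ as measures and $|\partial_{12}\eta|\le\eta$. So (15) gives $\int\eta\det X\ge-C\int\eta|DU|^2$, and (24) completes the proof. □

## References

[1] G. Barles and E.R. Jakobsen, On the convergence rate of approximation schemes for Hamilton-Jacobi-Bellman equations. *ESAIM: M2AN* **36** (2002) 33–54.

[2] G. Barles and E.R. Jakobsen, Error bounds for monotone approximation schemes for Hamilton-Jacobi-Bellman equations. *SIAM J. Numer. Anal.* **43** (2005) 540–558.

[3] G. Barles and P.E. Souganidis, Convergence of approximation schemes for fully nonlinear second order equations. *Asymptotic Anal.* **4** (1991) 271–283.

[4] A. Basti and F. Camilli, Convergence of nonmonotone schemes to viscosity solutions via local comparison. arXiv:2611.29522.

[5] O. Bokanowski, A. Picarelli and C. Reisinger, Stability and convergence of second order backward differentiation schemes for parabolic Hamilton-Jacobi-Bellman equations. *Numer. Math.* **148** (2021) 187–222.

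[6] J.F. Bonnans and H. Zidani, Consistency of generalized finite difference schemes for the stochastic HJB equation. *SIAM J. Numer. Anal.* **41** (2003) 1008–1021.

[7] M.G. Crandall, H. Ishii and P.-L. Lions, User's guide to viscosity solutions of second order partial differential equations. *Bull. Amer. Math. Soc.* **27** (1992) 1–67.

[8] K. Debrabant and E.R. Jakobsen, Semi-Lagrangian schemes for linear and fully non-linear diffusion equations. *Math. Comp.* **82** (2013) 1433–1462.

[9] X. Feng and T. Lewis, A narrow-stencil finite difference method for approximating viscosity solutions of fully nonlinear elliptic partial differential equations with applications to Hamilton-Jacobi-Bellman equations. arXiv:1907.10204.

[10] W.H. Fleming and H.M. Soner, *Controlled Markov Processes and Viscosity Solutions.* Springer, New York (1993).

[11] D. Gallistl and N.T. Tran, Convergence of a regularized finite element discretization of the two-dimensional Monge-Ampère equation. arXiv:2112.10711.

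[12] E. Heinz, Über Flächen mit eineindeutiger Projektion auf eine Ebene, deren Krümmungen durch Ungleichungen eingeschränkt sind. *Math. Ann.* **129** (1955) 451–454.

[13] N.V. Krylov, *Controlled Diffusion Processes.* Springer, New York (1980).

[14] N.V. Krylov, On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients. *Probab. Theory Relat. Fields* **117** (2000) 1–16.

[15] N.V. Krylov, The rate of convergence of finite-difference approximations for Bellman equations with Lipschitz coefficients. *Appl. Math. Optim.* **52** (2005) 365–399.

[16] H.J. Kushner and P. Dupuis, *Numerical Methods for Stochastic Control Problems in Continuous Time.* Springer, New York (1992).

[17] N.N. Kuznetsov, Accuracy of some approximate methods for computing the weak solutions of a first-order quasi-linear equation. *USSR Comput. Math. Math. Phys.* **16** (1976) 105–119.

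[18] T.S. Motzkin and W. Wasow, On the approximation of linear elliptic differential equations by difference equations with positive coefficients. *J. Math. Physics* **31** (1953) 253–259.

[19] J. Nitsche and J.C.C. Nitsche, Error estimates for the numerical solution of elliptic differential equations. *Arch. Rational Mech. Anal.* **5** (1960) 293–306.

[20] C. Reisinger, The non-locality of Markov chain approximations to two-dimensional diffusions. arXiv:1605.06348.

[21] I. Smears and E. Süli, Discontinuous Galerkin finite element approximation of Hamilton-Jacobi-Bellman equations with Cordes coefficients. *SIAM J. Numer. Anal.* **52** (2014) 993–1016.
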